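# Cooperative Coevolution with Tied Optima: Tournament Size and the Number of Collaborators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the infinite population model of cooperative coevolution with $M$ populations, maximum-of-$N$ evaluation, tournaments of size $H$, and a uniformly random start. Vo, Panait, and Luke proved that for large $N$ it converges to the global optimum with probability above $1-\epsilon$, provided the optimum is unique. We remove this proviso for every $M$: the populations concentrate on optimal solutions if $H$ is large in terms of $\epsilon$ and the numbers of genotypes, and $N$ is large in terms of $H$ and the reward. The condition on $H$ cannot be omitted. For each fixed $H\ge2$ there is a 0/1 reward, on many populations, for which the model fails with a positive probability independent of $N$. Finally, for a fixed reward with a unique optimum and any fixed $H\ge2$, we show that $O(\epsilon^{-1}\log^{M-3}(1/\epsilon))$ collaborators suffice, and that this order is necessary on a trap function.

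**Categories and Subject Descriptors:** G.1.6 [Optimization]: Global Optimization

**General Terms:** Theory

**Keywords:** Cooperative Coevolution, Tournament Selection, Miscoordination, Evolutionary Game Theory

## 1. INTRODUCTION

We examine two obstacles to optimization by Cooperative Coevolutionary Algorithms (CCEAs). One is that a component of an optimal solution may score badly with typical partners. The other arises when several solutions tie for the optimum, so that different populations may favor components of different ones. The standard remedy for the first obstacle is to score each component by the best of $N$ collaborations. Vo, Panait, and Luke [12] proved that this remedy works in the Evolutionary Game Theory (EGT) model, for any number of populations and any tournament size $H\ge2$. Their theorem excludes the second obstacle by assuming a unique optimum.

It is tempting to think that more collaborators would overcome ties as well. We show that this is false: for every $H\ge2$ there is a problem on which no value of $N$ helps. Selection pressure supplies what is missing. On every problem the model succeeds with probability as close to one as desired, once $H$ and then $N$ are large enough. We also determine, in the original setting of a unique optimum, the worst-case order of the failure probability as $N$ grows.

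We first review CCEAs, their EGT model, and its reading as an Estimation of Distribution Algorithm (EDA). We then describe the three results and compare them with earlier guarantees. Formal statements and proofs come last.

## 2. COOPERATIVE COEVOLUTION

A CCEA [10] assigns each component of a solution to its own population. Only complete solutions receive a reward, so an individual must be evaluated together with collaborators from the other populations. We consider the parallel form, in which all populations are evaluated and then all are updated.

### 2.1 The Evolutionary Game Theory Model

There are $M\ge2$ populations. Population $p$ has a finite set $X_p$ of $n_p\ge2$ genotypes, and the reward is a function $A$ on $X=X_1\times\dots\times X_M$. A state $x$ consists of one probability distribution on each $X_p$, and $x_i$ is the *mass* of genotype $i$. The initial distributions are independent and uniform on their simplices.

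The fitness of $i\in X_p$ is

$$u_i=\mathbb E\max_{1\le k\le N}A(i,Y_k),\tag{1}$$

where the tuples $Y_k$ are drawn independently from the product of the other populations' distributions. The next state is

$$x_i'=x_i\,\frac{F_i^H-G_i^H}{F_i-G_i},\qquad F_i=\sum_{j\in X_p:\,u_j\le u_i}x_j,\quad G_i=\sum_{j\in X_p:\,u_j<u_i}x_j.\tag{2}$$

This is the distribution of the fittest of $H$ independent entrants, with ties broken at random. Equations 1 and 2 are Equations 6 and 7 of [12].

Let $X^*$ be the set of maximizers of $A$, and let $\Phi(x)$ be the probability that independent draws from the populations form a member of $X^*$. A run *succeeds* if $\Phi(x^{(t)})\to1$, and *fails* otherwise. When the optimum is unique, success is exactly convergence to it.

Wiegand [14] showed that averaging over collaborators can lead to suboptimal solutions. Panait [7] obtained convergence to a unique optimum by maximizing over all collaborators. Panait, Tuyls, and Luke [9] treated finite $N$ for two populations, and Vo, Panait, and Luke [12] extended this to $M$ populations. Their theorem states that if the optimum is unique, then for all $\epsilon>0$ and $H\ge2$ there is an $N_\epsilon$ such that success has probability above $1-\epsilon$ whenever $N\ge N_\epsilon$. Panait [8] gives a further treatment of such guarantees.

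Miscoordination among tied optima is a recognized problem for related multiagent learners [13]. Convergence results for other dynamics, such as multiplicative weights in coordination games [5] or a continuous model of CCEAs [3], lead in general to Nash equilibria, which need not be optimal.

## 3. UNIVARIATE ESTIMATION OF DISTRIBUTION ALGORITHMS

A univariate EDA keeps one distribution per gene. As observed in [12], Equations 1 and 2 therefore define such an algorithm, with genes as populations and alleles as genotypes. In this reading $\Phi$ is the probability of sampling an optimum. Our results apply to this idealized EDA. We make no claim about the sampled variant of [12], which replaces the expectation in Equation 1 by a single observation.

## 4. TIED OPTIMA AND THE EGT MODEL

Constant rewards are trivial and we exclude them. Let $R$ be the difference between the largest and smallest rewards, and $\delta$ the difference between the two largest distinct rewards.

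Theorem 1 allows any set of optima. There is an $H_\epsilon$, depending only on $\epsilon$ and $n_1,\dots,n_M$, such that the model succeeds with probability above $1-\epsilon$ whenever

$$H\ge H_\epsilon\quad\text{and}\quad N\ge 2H^H\ln(R/\delta).$$

Large tournaments help because they make the populations take turns. After one generation each population is dominated by one genotype, up to equivalence. Its rivals need on the order of $H/\ln H$ generations to return, and a random start makes their return times different.

Theorem 2 shows that no fixed $H$ serves all problems. For every $H\ge2$ there is a 0/1 reward for which, with positive probability, $\Phi$ stays in $[1/4,3/4]$ forever, whatever the value of $N$. The reward makes pairs of populations measure and correct one another, so that they remain near an unstable cycle.

Theorem 3 returns to a unique optimum and a fixed $H\ge2$. The failure probability is

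$$O\!\left((\ln N)^{M-3}/N\right),$$

and a trap function attains this order for every choice of $M$, $H$, and $n_1,\dots,n_M$.

### 4.1 Comparison with Earlier Results

We know of no published guarantee for this model that covers arbitrary ties among optima for $M$ populations, and of no published sharp bound on $N_\epsilon$. The theorem of [12] states no rate, but following its proof gives the first row below. Constants may depend on the reward and on $H$.

| Order of $N_\epsilon$, unique optimum | $M=2$ | $M=3$ | general $M$ |
|---|---|---|---|
| Proof in [12] | $\epsilon^{-1}$ | $\epsilon^{-2}$ | $\epsilon^{-(M-1)}$ |
| Theorem 3 (tight) | $\epsilon^{-1}/\ln(1/\epsilon)$ | $\epsilon^{-1}$ | $\epsilon^{-1}\ln^{M-3}(1/\epsilon)$ |

Several ingredients come from elsewhere. The observation that a top-ranked genotype follows $z\mapsto1-(1-z)^H$, and so keeps its partners top-ranked, is the core of the proof in [12]. Comparing polynomials by their dominant monomials is a standard idea of tropical geometry. Holding a system near an unstable orbit by small corrections follows Ott, Grebogi, and Yorke [6], and doing so with finitely many bits is in the spirit of quantized control [1]. We also use randomized rounding [11] and trap functions [2].

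## 5. CONCLUSION

In the EGT model, the uniqueness assumption can be exchanged for a large enough tournament size, and it cannot simply be deleted. When the optimum is unique, the number of collaborators needed is linear in $1/\epsilon$ up to a logarithmic factor, which we have identified in the worst case.

Some questions remain. Our $H_\epsilon$ is not explicit. Can it be chosen independently of $\epsilon$, given the numbers of genotypes? Our counterexample uses many populations and genotypes. How few are enough? And does sampling noise in a real algorithm destroy it?

## 6. PROOFS

**Notation.** We regard the sets $X_p$ as disjoint and write $x(S)$ for the mass of $S\subseteq X_p$. For $i\in X_p$, let $q_i$ be the probability that $i$ and one random tuple of collaborators form an optimum. Thus $\Phi=\sum_{i\in X_p}x_iq_i$ for each $p$. Put $\Psi=1-\Phi$ and $\kappa=(R/\delta)^{1/N}$. A set is *above* another if each of its members is ranked strictly higher than each member of the other.

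**LEMMA 1.** *Let $i,j\in X_p$. If $u_j\ge u_i$, then $1-q_j\le\kappa(1-q_i)$. In particular, $q_i>q_j+\kappa-1$ implies $u_i>u_j$.*

PROOF. All $N$ collaborations of $i$ miss the optimum with probability $(1-q_i)^N$. Hence

$$\delta(1-q_i)^N\le\max A-u_i\le R(1-q_i)^N.$$

Compare the lower bound for $j$ with the upper bound for $i$. □

**LEMMA 2.** *Tournament selection under any ranking has the following properties.*

*(a) $x(S)^H\le x'(S)\le1-(1-x(S))^H\le Hx(S)$. The first inequality is an equality if $S$ is below its complement, and the second if $S$ is above its complement.*

*(b) If $S$ is above $B$, then $x'(S)\ge Hx(S)x(B)^{H-1}$ and $x'(B)\le(1-x(S))^H$.*

PROOF. The winner lies in $S$ if all entrants do, and only if some entrant does. These conditions are exact in the two stated cases. In (b), the set $S$ wins if it has one entrant and the rest lie in $B$, while $B$ can win only if $S$ has no entrant. □

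**LEMMA 3.** *A run of the model succeeds if at some time $\Psi\le(2\kappa|X|H^M)^{-M}$.*

PROOF. Consider a non-optimal tuple of probability $\pi>0$. Let $i\in X_p$ be its component of least mass, so $x_i\le\Psi^{1/M}$ and $1-q_i\ge\pi/x_i$. By Lemma 1, every $j\in X_p$ with $u_j\le u_i$ has $1-q_j\ge\pi/(\kappa x_i)$. Since $\Psi=\sum_{j\in X_p}x_j(1-q_j)$, we get $F_i\le\kappa\Psi x_i/\pi$.

Equation 2 gives $x_i'\le Hx_iF_i$, and every other mass grows by a factor of at most $H$. So $\pi'\le H^M\pi F_i\le\kappa H^M\Psi^{1+1/M}$. Summing over tuples shows that $\Psi$ at least halves in every generation once the stated bound holds. □

### 6.1 Large Tournaments

A *consistent run* applies tournament selection under arbitrary rankings, with ties allowed, subject to one rule: $i$ is above $j$ whenever $q_i>q_j+H^{-H}$. This notion depends on the reward only through $X^*$.

Two genotypes of a population have the same *type* if exchanging them never changes whether a tuple is optimal. They then always have the same $q$. For each nonempty proper subset $S$ of some $X_p$, let $w(S)=-\ln x^{(0)}(S)$.

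An initial state is *generic* if its masses are positive, different types in a population have different $q$, and the numbers $w(S)$ are linearly independent over $\mathbb Q$. It is *$H$-separated* if, for every nontrivial combination $W$ of the $w(S)$ with coefficients in $\{-1,0,1\}$, the distance from $HW$ to $(\ln H)\mathbb Z$ is at least $\sqrt{\ln H}$.

**LEMMA 4.** *Almost every initial state is generic. The probability that the initial state is $H$-separated tends to 1 as $H\to\infty$.*

PROOF. For different types, $q_i-q_j$ is a nonzero polynomial on the state space. The functions $x(S)$ are nonconstant, affine, and pairwise non-proportional. By unique factorization, every nontrivial integer combination $W$ of their logarithms is a nonconstant analytic function. The first claim follows because nonzero analytic functions vanish only on null sets.

For the same reason the gradient of $W$ is nonzero almost everywhere, so $W$ has a density. By the Riemann–Lebesgue lemma, $HW/\ln H$ modulo 1 tends in law to the uniform distribution. The probability that it is within $1/\sqrt{\ln H}$ of an integer thus tends to zero. □

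**LEMMA 5.** *Fix $X^*$ and a generic initial state. For all sufficiently large $H$ for which this state is $H$-separated, every consistent run has $\Psi\le e^{-H}$ at some time $t\le H$.*

PROOF. Let $H\to\infty$ through such values. All estimates are uniform over runs and over the times considered.

*The first generation.* For large $H$, the types of each population are initially ranked strictly by $q$. Call every type other than the top one a *challenger*. For a challenger $j$, let $w_j=w(S_j)$, where $S_j$ is the union of $j$ and the types below it. The $w_j$ are positive and rationally independent. By Lemma 2(a), the mass of $j$ at time 1 is $(1+o(1))e^{-Hw_j}$.

For a challenger $j$ and a set $S$ of challengers, define

$$m_j(t)=e^{-Hw_j}H^{t-1},\qquad m_S(t)=\prod_{j\in S}m_j(t).$$

Put $K=e^{\sqrt{\ln H}}$. Separation gives, for every integer $t$,

$$m_S(t)/m_{S'}(t)\notin(1/K,K)\qquad(S\ne S').\tag{3}$$

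Let $t_j$ be the last time at which $m_j<1$. Then $K/H\le m_j(t_j)\le1/K$ and $t_j=w_jH/\ln H+O(1)$. So the $t_j$, and the gaps between them, tend to infinity. If $S\ne S'$ both omit $i$, and $t=t_i+O(1)$, then

$$\ln\frac{m_S(t)}{m_{S'}(t)}=cH+o(H),\qquad c=\sum_{j\in S'}(w_j-w_i)-\sum_{j\in S}(w_j-w_i)\ne0,\tag{4}$$

where $c\neq0$ by rational independence.

Let $T=2+\max_jt_j=O(H/\ln H)$. Call a quantity *negligible* if it is eventually below $e^{-CH}$ in absolute value for every constant $C$. Since $H^T=e^{O(H)}$, a negligible mass stays negligible until time $T$. In contrast, every $m_S(t)$ is at least $e^{-O(H)}$.

*Configurations.* A configuration divides the types of each population into a nonempty *lead* $D_p$, some *active* challengers, and *dead* types. Types that are not dead are *living*. Two living types are *interchangeable* if exchanging them never changes the optimality of a tuple of living types. A configuration is *valid* at time $t$ if:

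1. dead types have negligible mass;
2. each active $j$ has $t\le t_j$ and mass $(1+o(1))m_j(t)$;
3. the types in each lead are interchangeable;
4. some tuple of living types is optimal.

Each lead then has mass $1-o(1)$. At time 1, taking the top types as leads and all challengers as active gives a valid configuration. A valid configuration at time $T$ has no active types. By conditions 3 and 4 all its living tuples are then optimal, so $\Psi$ is negligible. It therefore suffices to carry validity forward to time $T$.

Call each lead and each active type a *block*. For a choice $b$ of one block from each population, or from each but one, let $\pi_b$ be the product of their masses. We have $\pi_b=(1+o(1))m_S(t)$, where $S$ is the set of active types in $b$. We use two consequences.

*Comparison.* For living types $j,k$ of one population,

$$q_j-q_k=\sum_b c_b\pi_b+\text{negligible},$$

where $b$ ranges over choices from the other populations, and $c_b\in\{-1,0,1\}$ is determined by the configuration. If all $c_b$ vanish, the types are interchangeable. Otherwise Equation 3 shows that the largest nonzero term dominates the sum. That term has size at least $e^{-O(H)}$, so its sign determines the ranking. Thus whether $j$ is interchangeable with $k$, and if not which is above the other, depends only on the configuration and the order of these products.

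*Survival.* Among optimal choices of one block from every population, take $b$ with the largest $\pi_b$. Then $\pi_b\ge\Phi/(2|X|)$ and $\Phi\ge e^{-O(H)}$. If a block $j$ of $b$ is not a lead, its mass is $o(1)$, so $q_j/\Phi\ge\pi_b/(x(j)\Phi)\to\infty$. The members of a lead have negligibly different values of $q$ and total mass $1-o(1)$, so these values are at most $(1+o(1))\Phi$. Hence every block of $b$ is a lead or is above its lead. Discarding blocks below the leads therefore preserves condition 4.

*Ordinary steps.* Suppose $t<t_j$ for every active $j$. Add to each lead the active types interchangeable with it. Of the other active types, declare dead those below the lead. By Lemma 2(b) their next mass is at most $(o(1))^H$, which is negligible.

The remaining active types are above the lead, so they grow by a factor between $Hx(D_p)^{H-1}$ and $H$. The relative loss compared with $H$ is at most $2H\sum_{j\text{ active}}m_j(t)$ plus a negligible amount. Each $m_j$ is geometric and is counted only while $t<t_j$. The losses over all ordinary steps thus sum to $O(1/K)=o(1)$, and the new configuration is valid.

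*Takeovers.* Suppose $t=t_i$ for an active type $i$ of population $p$. We produce a valid configuration at time $t+2$.

The preceding $n=\sum_rn_r$ steps were ordinary. Throughout $[t-n,t]$ the order of the $m_S$ is constant, by Equation 4 and the bounds $e^{-o(H)}\le m_i<1$. By comparison, each of those steps applied the same rule to the configuration. Every change reduces the number of active types, so the configuration is now a fixed point of this rule. Thus at time $t$ every active type is above its lead and is not interchangeable with it. In particular, the populations other than $p$ make an ordinary step without changing their blocks.

Divide the active types of $p$ into the set $E$ of those interchangeable with $i$ (including $i$), the set $U$ of the others above $i$, and the set $V$ of the others below $i$. Comparison ranks them in the order $U,E,V,D_p$ from the top. Every active type other than $i$ has mass $e^{-\Omega(H)}$. Also $x(E)=o(1)$ and $Hx(E)\to\infty$. Lemma 2 gives the following at time $t+1$.

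- The mass of $D_p$ lies between $x(D_p)^H=e^{-o(H)}$ and $(1-x(E))^H=o(1)$.
- Each $j\in U$ has mass $(1+o(1))m_j(t+1)$, by part (b) with $B=E\cup D_p$.
- Each $j\in V$ has mass $e^{o(H)}m_j(t+1)$, by part (b) with $B=D_p$.

So $E$ now has mass $1-o(1)$. Make it the lead, and keep the old $D_p$ and the types of $U\cup V$ as blocks.

At time $t+1$ we have $\pi_b=e^{o(H)}m_S(t+1)$, where $S$ is the set of remaining active types in $b$, so $i\notin S$. Choices with different $S$ are separated by Equation 4. Distinct choices with the same $S$ differ only in using $E$ or the old $D_p$, and the ratio of those masses tends to infinity. All products are therefore still at least $e^{-O(H)}$ and pairwise separated by factors tending to infinity. Comparison and survival consequently hold at time $t+1$.

The other populations have the same blocks and the same order of products as at time $t$, so the comparisons within $p$ are unchanged. Hence $V$ and the old $D_p$ are below $E$. They are negligible at time $t+2$, and we declare them dead. The types in $U$ again grow by $H(1-o(1))$, because $E\cup D_p$ still has mass $1-e^{-\Omega(H)}$. We update the other populations as in an ordinary step. Survival gives condition 4, so the configuration at time $t+2$ is valid. There are at most $n$ takeovers, so their relative errors also sum to $o(1)$. □

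**THEOREM 1.** *For all $M\ge2$, $n_1,\dots,n_M\ge2$, and $\epsilon>0$, there is an $H_\epsilon$ with the following property. For every nonconstant reward, with any number of global optima, every $H\ge H_\epsilon$, and every $N\ge\max\{1,2H^H\ln(R/\delta)\}$, the model of Equations 1–2 succeeds with probability greater than $1-\epsilon$.*

PROOF. Fix $X^*$. Let $B_H$ be the set of initial states from which some consistent run has $\Psi>e^{-H}$ at all times up to $H$. It is measurable, since only finitely many sequences of rankings are involved. By Lemma 5, a generic state is both $H$-separated and in $B_H$ for only finitely many $H$. Lemma 4 and dominated convergence give $\Pr(B_H)\to0$. There are finitely many possible sets $X^*$, so one $H_\epsilon$ makes this probability less than $\epsilon$ for all of them and all $H\ge H_\epsilon$.

The condition on $N$ gives $\kappa-1\le H^{-H}$, so runs of the model are consistent by Lemma 1. Enlarge $H_\epsilon$ so that $e^{-H}\le(4|X|H^M)^{-M}$ for $H\ge H_\epsilon$. By Lemma 3, every run starting outside $B_H$ succeeds. □

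### 6.2 A Fixed Tournament Size

Fix $H\ge2$. We first allow real payoffs that vary periodically in time, and remove both allowances afterwards.

A *confined system* has two populations, common payoff matrices $g_0,\dots,g_{P-1}$, a tolerance $\zeta>0$, and a nonempty open set of initial states. It also has pairwise disjoint compact convex sets of states $\mathcal K_0,\dots,\mathcal K_{P-1}$, in which all masses are at most some $\rho<1$. These must satisfy the following requirement. Suppose that at each time $t$ both populations undergo tournament selection under strict rankings, with $i$ above $j$ whenever its expected payoff under $g_{t\bmod P}$ is larger by more than $\zeta$. Then, from any of the initial states, the state at each time $t$ lies in $\mathcal K_{t\bmod P}$.

**LEMMA 6.** *There are $a,b,c>0$ with $a+b+c=1$, $c=a^H$, and $b=1-(1-c)^H$. The numbers $\lambda_0=Ha^{H-1}$, $\lambda_1=H(1-c)^{H-1}$, and $\lambda_2=H$ satisfy*

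$$\lambda_0<1<\lambda_0\lambda_1,\qquad 1<\lambda_2/\lambda_1<\lambda_1/\lambda_0.$$

PROOF. The equation $a+a^H=(1-a^H)^H$ has a root in $(0,1)$ by the intermediate value theorem. This defines $a,b,c$. The inequalities between ratios follow from $c>0$ and $a<(1-c)^H\le(1-c)^2$. Convexity gives $a=(a+b)^H-a^H<\lambda_1b$ and $b<Hc=\lambda_0a$, so $\lambda_0\lambda_1>1$.

Suppose $\lambda_0\ge1$, so that $Hc\ge a\ge H^{-1/(H-1)}$. For $H=2$ this gives $a+c\ge3/4>(1-c)^2$, a contradiction. For $H\ge3$ it gives $a\ge3^{-1/2}$ and $a<(1-c)^H\le e^{-a}<0.57$, again a contradiction. □

**LEMMA 7.** *A confined system exists.*

PROOF. We choose integers $L$, $J$, $P$ in that order, then a small $\xi>0$, and finally $\zeta$. The constants $C,C_0,C_1$ depend only on $H$. The symbol $o(1)$ refers to $\xi\to0$ with $L,J,P$ fixed.

*Majors and registers.* Each population has three *major* genotypes, ranked bottom, middle, and top, with masses near $a,b,c$ respectively. Selection sends the masses $(a,b,c)$ to $(c,a,b)$. We accordingly rotate the ranks at every step: bottom becomes top, middle becomes bottom, and top becomes middle.

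All other genotypes are rare and are called *registers*. At each step a register is ranked in slot 0 (between the bottom and middle majors), slot 1 (between middle and top), or slot 2 (above the top). Some registers are *actuators*, with mass $\xi r_j$. The others have mass $\xi^2r_j$. The *level* of a register is the logarithm of $r_j$ to base $\lambda_1/\lambda_0$. For each population let

$$z=(x_{\rm bottom}-a,\;x_{\rm top}-c)^{\mathsf T}/\xi.$$

While $z$ and the levels are bounded, Equation 2 multiplies the mass of a register in slot $s$ by $\lambda_s+o(1)$. Up to $o(1)$, slots 0, 1, 2 therefore change its level by $-\theta$, $1-\theta$, $1-\theta+\varphi$, where

$$\theta=\frac{-\ln\lambda_0}{\ln(\lambda_1/\lambda_0)},\qquad\varphi=\frac{\ln(\lambda_2/\lambda_1)}{\ln(\lambda_1/\lambda_0)}.$$

Both numbers lie in $(0,1)$ by Lemma 6.

If $\eta_s$ is the total mass in slot $s$, the next bottom mass is $(1-x_{\rm top}-\eta_1-\eta_2)^H-(x_{\rm bottom}+\eta_0)^H$. The next top mass is $x_{\rm bottom}^H$. Writing $s_j$ for the slot of $j$ and expanding gives

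$$z'=Qz-\mathbf e\sum_{\text{actuators }j}\lambda_{\min(s_j,1)}r_j+o(1),\qquad Q=\begin{pmatrix}-\lambda_0&-\lambda_1\\ \lambda_0&0\end{pmatrix},\quad\mathbf e=\begin{pmatrix}1\\0\end{pmatrix}.\tag{5}$$

The eigenvalues of $Q$ are nonreal and have modulus $\sqrt{\lambda_0\lambda_1}>1$.

*The base schedule.* Time is divided into *rounds* of $L$ steps, and the period $P$ is a multiple of $3L$. The base schedule is a $P$-periodic sequence of slots 0 and 1. Each round begins with $0,0,0,1,0,1,1$. The remaining steps are filled so that the first $d$ rounds contain $\lceil\theta Ld\rceil-1$ ones, for $1\le d\le P/L$. This is possible for a fixed $L$ with $\theta L\ge4$ and $(1-\theta)L\ge5$.

The sum of $(\text{slot}-\theta)$ over a period is $-\beta$ for some $\beta\in(0,1]$. Over any interval the sum is at most $C$, and over intervals of length at most $P$ it is at least $-C$.

*Cells.* Each population has $J$ actuators of each of two kinds. The first population also has a *clock* register for each pair $0\le\tau<\tau'<P$ with $\tau\equiv\tau'\pmod3$. A *latch* is a pair of further registers, one in each population. Every actuator and every clock has three latches of its own, and these seven registers form a *cell*.

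Once per period, each register is *serviced* for $\lceil2/\varphi\rceil$ consecutive rounds. The seven services of a cell occur one after another, and together form its window. For large $P$ we can make the windows of the actuator cells disjoint. We can also make the window of clock $(\tau,\tau')$ avoid the two triples of steps that begin at $\tau$ and $\tau'$.

By default, every register other than a clock follows the base schedule. The default schedule of a clock has $111$ on one of its triples and $000$ on the other, in an order chosen below. Otherwise it agrees with the base schedule, except at up to three steps outside its window, which are changed to restore the number of ones.

The *nominal level* of a register is the sum of $(\text{slot}-\theta)$ along its default schedule since its latest service began. This is a periodic function of time. Its *error* is its level minus its nominal level. A register is *raised* if its error exceeds $1/2$.

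*The protocol.* In each round, every actuator has a test that decides whether it *fires*. Every register in service has a test that decides whether it is *corrected*. Each test asks for the sign of an affine function of $z$, the actuator masses, and the masses of registers in service, all in the population of the register concerned.

Each test is assigned its own *working* latch from the same cell, neither member of which is in service. Three latches suffice for this. The member in the opposite population is the *reader*, and the other member is the *copy*. The only departures from the default schedules are the following.

- **Step 1.** The reader takes slot 1 instead of 0 if the test holds.
- **Step 2.** The copy takes slot 1 instead of 0 if the reader is raised.
- **Steps 3–5.** An actuator fires if the reader of its firing test is raised. It then replaces $010$ by $100$ (first kind) or by $001$ (second kind).
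- **Step 6.** A register in service is corrected if the reader of its correction test is raised. It then takes slot 2 instead of 1.
- **Step 7.** Each member of a working latch takes slot 0 instead of 1 if the other member is raised.

Suppose both members of a working latch begin the round with errors in $[-\omega,\omega]$, for a fixed $\omega<1/2$. Whichever way step 1 is decided, all later steps read that decision unambiguously, and step 7 undoes its effect on the latch. Firing also has no net effect on a level. So over a round, departures from the default change a level only by $o(1)$, plus $\varphi$ for a correction.

*Payoffs that realize the protocol.* Give the bottom, middle, and top majors scores $1,3,5$. Give registers whose slot is prescribed as $0,1,2$ the scores $2,4,6$. Every other register is *conditional* at this step: it chooses between the two slots next to one major, its *pivot*. Give it the score of the pivot. Use the payoff

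$$g(i,j)=\operatorname{score}(i)+\operatorname{score}(j)+\nu h(i,j),$$

with $\nu>0$ so small that $|\nu h|\le1/4$. For $\zeta<1/2$, unequal scores determine the ranking.

In steps 1–6, write the condition for register $i$ to take its higher slot as $\ell_i>0$, where $\ell_i$ is an affine function of the opposite population. Let $\ell_i(j)$ be its value when that population is concentrated on $j$. Put $\ell_i=0$ for genotypes that are not conditional, and set $h(i,j)=\ell_i(j)+\ell_j(i)$.

No condition involves the mass of a pivot or conditional register of the same step. In particular, the pivot in step 1 is the middle major, which does not appear in $z$. Hence $\ell_j(i)=\ell_j(\text{pivot})$ for conditional $i$. The expected payoff of $i$ thus exceeds that of its pivot by exactly $\nu\ell_i$.

In step 7, set

$$h(i,j)=-\sum_{\text{working latches }(k,l)}(\mathbf 1_{i=k}-\bar x_k)(\mathbf 1_{j=l}-\bar x_l),$$

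where $\bar x_k$ is the mass at which $k$ has error $1/2$. The advantage of $k$ over its pivot is $-\nu(x_l-\bar x_l)$, and symmetrically for $l$, as required. In the remaining steps set $h=0$.

Choosing $\zeta$ last, we ensure that every condition is decided correctly unless it is within $o(1)$ of its threshold, in the scaled variables $z$ and $r_j$. The next two arguments form a joint induction over rounds.

*The registers stay bounded.* Let the correction test be "error $<-\varphi/2$". Fix $\omega\in(\varphi/2,1/2)$ with $\omega-\beta\le\varphi/2$, and start all errors in $(-\varphi/2,\varphi/2)$. We claim that errors outside service lie in $[-\omega,\omega]$, apart from the temporary displacements in the protocol.

When a service begins, the nominal level is reset from $-\beta$ to 0, so the error lies in $[-3/2,\varphi/2]$. The service adds $\varphi$ until the error reaches $-\varphi/2-o(1)$, and it has enough rounds to do so. It ends with an error of absolute value at most $\varphi/2+o(1)$. Only $o(1)$ accumulates before the next service, which proves the claim.

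In particular, every actuator always has $1/C_0\le r_j\le C_0$, with $C_0$ independent of $J$ and $P$.

*The majors stay bounded.* Consider one population in round $d$, and ignore corrections for now. Let a superscript $+$ denote the end of the round. By Equation 5,

$$r_j^+=\mu_dr_j+o(1),\qquad z^+=Q^Lz+\sum_jr_j\bigl(f_d+\sigma_jv_{k(j)}\bigr)+o(1).$$

Here $k(j)$ is the kind of actuator $j$, and $\sigma_j\in\{0,1\}$ records whether it fires. The number $\mu_d>0$ and vector $f_d$ depend only on the base schedule of the round. Firing changes the actuator's mass only after step 3 (first kind) or after step 4 (second kind), so

$$v_1=-\lambda_0^2(\lambda_1-\lambda_0)Q^{L-3}\mathbf e,\qquad v_2=\lambda_0^3(\lambda_1-\lambda_0)Q^{L-4}\mathbf e.$$

These vectors are independent because $Q$ has no real eigenvector. Define

$$y_{d,k}=-\sum_{l\ge0}\mu_d\cdots\mu_{d+l-1}\,Q^{-L(l+1)}(f_{d+l}+v_k/2).$$

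Products of consecutive $\mu$'s are at most $C$, and the powers of $Q^{-1}$ decay geometrically. So $y_{d,k}$ is periodic in $d$, is bounded independently of $J$ and $P$, and satisfies $\mu_dy_{d+1,k}=Q^Ly_{d,k}+f_d+v_k/2$. For $\hat z=z-\sum_jr_jy_{d,k(j)}$ we obtain

$$\hat z^+=Q^L\hat z+\sum_jr_j(\sigma_j-\tfrac12)v_{k(j)}+\text{a vector of norm at most }C.\tag{6}$$

The last term also accounts for corrections, since at most one actuator is in service.

Write $Q^L\hat z=\alpha_1v_1+\alpha_2v_2$. Number the actuators of kind $k$ from 1 to $J$, and put

$$S_j=\alpha_k-\tfrac12(r_1+\dots+r_J)+(r_1+\dots+r_j).$$

The firing test for actuator $j$ is $S_j<0$, which is affine as required. The increments of $S_j$ lie in $[1/C_0,C_0]$. If $|\alpha_k|<J/(2C_0)$, then $S_0<0<S_J$. Even with the $o(1)$ tolerance, the firing actuators then form an initial segment $1,\dots,j^*$ with $|S_{j^*}|\le C_0+1$.

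The coefficient of $v_k$ in the first two terms of Equation 6 is exactly $S_{j^*}$. Thus $|\hat z^+|\le C_1$, with $C_1$ independent of $J$ and $P$. Choose $J$ so that $|\hat z|\le C_1$ implies $|\alpha_1|,|\alpha_2|<J/(2C_0)$, and start with $|\hat z|<C_1$ in both populations. This closes the induction. The initial conditions imposed describe a nonempty open set.

*The state reveals the time.* Let $\mathcal K_\tau$ be the closed convex hull of all states that can occur at times congruent to $\tau$ modulo $P$. For small $\xi$, all masses are bounded away from 1. If $\tau\not\equiv\tau'\pmod3$, the majors separate $\mathcal K_\tau$ from $\mathcal K_{\tau'}$, because $a\neq c$ makes the three rotations of $(a,b,c)$ distinct.

Otherwise consider the clock for $(\tau,\tau')$. One of the two arcs of the period between these times avoids its window, and this arc contains exactly one of its triples. The two choices for its schedule give changes of nominal level along the arc that differ by 3. Choose one for which the change has absolute value at least $3/2$. The errors at both times are at most $\omega<1/2$ in absolute value, so the mass of this clock separates the two sets. □

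We use Hoeffding's inequality [4] in the following form. A sum of independent variables with ranges of lengths $c_k$ differs from its mean by at least $\eta$ with probability at most $2\exp(-2\eta^2/\sum_kc_k^2)$.

**THEOREM 2.** *For every $H\ge2$ there are a number of populations $M$, finite genotype sets, a reward with values in $\{0,1\}$, and a set of initial states of positive probability, from which the model of Equations 1–2 satisfies $1/4\le\Phi(x^{(t)})\le3/4$ for all $t\ge0$ and all $N\ge1$.*

PROOF. Take a confined system, and rescale its payoffs and tolerance so that the payoffs lie in $[1/3,2/3]$. Use $m$ copies of its two populations, so $M=2m$. A tuple $s$ consists of $m$ pairs $s^1,\dots,s^m$, whose empirical genotype frequencies form a two-population state. Let $\tau(s)$ index a set $\mathcal K_\tau$ nearest to that state, and define

$$\bar A(s)=\frac1m\sum_{k=1}^mg_{\tau(s)}(s^k).$$

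Let $\bar q_i$ be the expectation of $\bar A$ when $i$ is joined with random collaborators.

Suppose every copy has its state in $\mathcal K_\tau$. The average of these states also lies in $\mathcal K_\tau$, which has positive distance from the other sets. By Hoeffding's inequality, $\tau(s)=\tau$ with probability $1-e^{-\Omega(m)}$, even when one coordinate of $s$ is prescribed. Hence for $i,j$ in one population,

$$\bar q_i-\bar q_j=\Delta_{ij}/m+O(e^{-\Omega(m)}),\tag{7}$$

where $\Delta_{ij}$ is their difference in expected payoff under $g_\tau$ within their own copy.

Now choose $A(s)\in\{0,1\}$ independently for each $s$, with mean $\bar A(s)$. At a state with all masses at most $\rho$, the number $q_i$ is a weighted average of these values, and the squared weights sum to at most $\rho^{2m-1}$. Therefore

$$\Pr\bigl(|q_i-\bar q_i|>m^{-2}\bigr)\le2\exp(-2m^{-4}\rho^{1-2m}).$$

These states have an $m^{-2}$-net in the $\ell^1$ distance with $e^{O(m\ln m)}$ points, and $q_i$ and $\bar q_i$ are 1-Lipschitz. By a union bound, with probability tending to one, $|q_i-\bar q_i|\le3m^{-2}$ for all $i$ and all such states. Also, two given genotypes of a population have the same type with probability at most $(5/9)^{2^{2m-1}}$. For large $m$ we can thus fix a reward that satisfies the approximation and has no two genotypes of the same type.

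For this reward $u_i=1-(1-q_i)^N$. The ranking is therefore by $q_i$, and the run does not depend on $N$. States with a tie form a null set. Under any fixed strict ranking, selection raises the cumulative masses to the power $H$, which is a diffeomorphism of the interior of the state space. Consequently almost no run ever meets a tie.

Start every copy in the open set of the confined system, and discard that null set. For large $m$, Equation 7 shows that $\Delta_{ij}>\zeta$ implies $q_i>q_j$. By induction, every copy obeys the ranking rule of the confined system and lies in $\mathcal K_{t\bmod P}$ at time $t$. Then $\Phi$ always lies within $3m^{-2}$ of $[1/3,2/3]$. □

### 6.3 A Unique Optimum

Given $o\in X$, the *trap reward* has $A(o)=1$ and $A(s)=-|\{p:s_p=o_p\}|$ for $s\ne o$.

**THEOREM 3.** *Fix $M\ge2$, $H\ge2$, and a reward with a unique optimum $o$. As $N\to\infty$, the model of Equations 1–2 fails with probability $O((\ln N)^{M-3}/N)$. For the trap reward this probability is $\Theta((\ln N)^{M-3}/N)$. Hence, as $\epsilon\to0$, one may take $N_\epsilon=O(\epsilon^{-1}\ln^{M-3}(1/\epsilon))$, and the trap reward requires this order.*

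PROOF. Let $z_p$ be the mass of $o_p$. Initially the $z_p$ are independent with densities $(n_p-1)(1-z)^{n_p-2}$. These densities are bounded above, and are bounded below on $(0,1/2]$. We have $q_{o_p}=\prod_{r\ne p}z_r$, and every other genotype has $q=0$.

*Upper bound.* Put $\Gamma=(1+2\ln(R/\delta))/N$ and $\Lambda=\ln(1/\Gamma)$. For large $N$ we have $\kappa-1\le\Gamma$. Call population $p$ *informed* if $q_{o_p}>\Gamma$. By Lemmas 1 and 2, it then has $z_p'=1-(1-z_p)^H\ge z_p$. If all populations are informed at once, they remain so and the run succeeds.

Let $\ell_p=-\ln z_p^{(0)}$. At the cost of a factor $M!$ in probability, assume $\ell_1\le\dots\le\ell_M$. Put $d=\ell_2+\dots+\ell_M-\Lambda$. If $d<0$, all populations start informed. Suppose $d\ge0$, and put $\chi=e^{d/(M-1)}$. We claim that the run succeeds if

$$\ell_2>B:=d+1+2H\chi\ell_1.\tag{8}$$

Let $t$ be least with $H^t>2\chi$, so $H^t\le2H\chi$. Up to time $t$ we have $z_1\ge e^{-H^t\ell_1}$. By induction, every $p\ge2$ is informed up to and including time $t$, since

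$$-\ln q_{o_p}\le H^t\ell_1+\Lambda+d-\ell_p<\Lambda.$$

For these populations,

$$z_p^{(t)}=1-(1-z_p^{(0)})^{H^t}\ge\tfrac12\min\{1,H^tz_p^{(0)}\}>\chi z_p^{(0)},$$

where the last step uses $H^t>2\chi$ and $\ell_p>d+1$. Their product at time $t$ exceeds $e^de^{-\Lambda-d}=\Gamma$. So population 1 is then informed too, which proves the claim.

The joint density of the $\ell_p$ is $O(\Gamma e^{-\ell_1-d})$. For $M\ge3$, use the coordinates $\ell_1,\dots,\ell_{M-1},d$. Failure requires $d\ge0$ and $\ell_2\le B$, and each of $\ell_3,\dots,\ell_{M-1}$ is at most $\Lambda+d$. The failure probability is thus at most a constant times

$$\Gamma\int_0^\infty\!\!\int_0^\infty e^{-\ell_1-d}\,B\,(\Lambda+d)^{M-3}\,\mathrm d\ell_1\,\mathrm dd=O(\Gamma\Lambda^{M-3}),$$

because $\chi\le e^{d/2}$.

For $M=2$ we have $\ell_2=\Lambda+d$, so failure requires $e^{-d}\le2H\ell_1/(\Lambda-1)$. Integrating first over $d$ and then over $\ell_1$ gives $O(\Gamma/\Lambda)$.

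*Lower bound.* For the trap reward, evaluate $o_p$ and another genotype $j\in X_p$ on the same $N$ tuples. If none of these completes the optimum, the best reward of $o_p$ is exactly one less than that of $j$. Otherwise it is at most $M$ more. Hence

$$u_{o_p}-u_j\le-1+(M+1)Nq_{o_p}.$$

Now put $\Gamma=1/((M+1)N)$ and $\Lambda=\ln(1/\Gamma)$. Whenever $q_{o_p}<\Gamma$, the genotype $o_p$ is strictly last, and $z_p'=z_p^H$.

For $M\ge3$, suppose that initially $z_1,z_2\le H^{-M}$ and $z_3\cdots z_M<\Gamma$. Then $q_{o_1},q_{o_2}<\Gamma$. In one step $q_{o_1}$ is multiplied by at most $z_2^{H-1}H^{M-2}\le1$, and likewise for $q_{o_2}$. By induction $z_1$ and $z_2$ decrease forever, and the run fails.

For $0<v\le1$, the subset of $(0,1]^k$ on which the product of the coordinates is below $v$ has volume $v\sum_{j<k}\ln^j(1/v)/j!$. Rescaling to $(0,1/2]^k$ with $k=M-2$ shows that the initial event has probability $\Omega(\Gamma\Lambda^{M-3})$.

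For $M=2$, suppose that initially $z_1\le1/2$ and $z_2<\Gamma/(2H\Lambda)$. This has probability $\Omega(\Gamma/\Lambda)$. Let $t$ be least with $H^t>2\Lambda$. Up to time $t$ we have $z_2<\Gamma$ by Lemma 2(a), so $z_1^{(t)}\le2^{-H^t}<\Gamma$. From then on both masses decrease, and the run fails.

Inverting the two bounds gives the statements about $N_\epsilon$. □
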